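# Exact Approximation Thresholds for Misspecified Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Tian and Yang [HTY25] showed that the Isotron drives down a quantity called the *omnigap* on every bounded data distribution, and used this to build omnipredictors for single-index models (SIMs). The Bayes predictor has omnigap zero. We ask for a converse: how close to the Bayes predictor must a predictor with zero omnigap be?

Let $\mathrm{OPT}$ be the squared distance from the Bayes predictor to the best SIM. The answer is $\frac{(1+\kappa)^2}{4\kappa}\mathrm{OPT}$ for bi-Lipschitz links of aspect ratio $\kappa$. It is $\mathrm{OPT}+\beta\sqrt{\mathrm{OPT}}$ for $\beta$-Lipschitz links, unit weights and isotropic features. Both bounds are sharp, and the unmodified Isotron attains them from $\widetilde O(d)$ isotropic samples of norm $\sqrt d$. The previous bounds, due to [GGKS23], were $\kappa\cdot\mathrm{OPT}$ and $O(\beta\sqrt{\mathrm{OPT}})$.

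Our main contribution is that these expressions are also computational thresholds. Under the planted constraint satisfaction hypothesis, no polynomial-time learner with $d^{2-\Omega(1)}$ samples improves either one by any constant factor, even if it is improper and knows the link. Under sparse LPN, every fixed polynomial sample size still forces error $\Omega(\kappa\cdot\mathrm{OPT})$ and $\Omega(\beta\sqrt{\mathrm{OPT}})$, respectively.

## 1 Introduction

A single-index model predicts a label $y\in\{0,1\}$ from features $\mathbf x\in\mathbb R^d$ by $\sigma(\mathbf w\cdot\mathbf x)$, where the weights $\mathbf w$ and the monotone link $\sigma$ are both learned. Its target is the Bayes predictor $p^\star(\mathbf x):=\mathbb E[y\mid\mathbf x]$. Accordingly, we measure the error of a predictor $p$ by
$$\mathrm{err}(p):=\mathbb E\big[(p(\mathbf x)-p^\star(\mathbf x))^2\big].$$
When $p^\star$ is a SIM, the Isotron [KS09, KKKS11] makes this error arbitrarily small. We study the misspecified case, in which the best SIM has error $\mathrm{OPT}>0$.

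**The omnigap.** For arbitrary $p^\star$, [HTY25] identified what the Isotron controls. Its iterates $p$ have, on average, a small *omnigap*
$$\mathsf{OG}(p;\sigma,\mathbf w):=\mathbb E\big[(p(\mathbf x)-y)\big(\sigma^{-1}(p(\mathbf x))-\mathbf w\cdot\mathbf x\big)\big]\tag{1}$$
against every comparator $(\sigma,\mathbf w)$. A small omnigap implies omniprediction [GKRSW22, GHKRW23]: after post-processing, $p$ competes with linear predictors on all matching losses at once.

The tests (1) all vanish at $p^\star$, so a predictor that passes them is usually described as indistinguishable from $p^\star$. This description does not say how far apart the two can be.

> *How close to the Bayes predictor must a predictor with zero omnigap be?* (Q1)

**The limits of efficient learning.** The tests (1) involve only the predictions and linear functions of the features. A general learner could also use spectral methods, outlier removal, semidefinite programming or improper hypotheses. Exhaustive search achieves error $\mathrm{OPT}+\varepsilon$ from as few samples as the Isotron uses, so any obstruction is computational.

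> *Can an efficient learner get closer to the Bayes predictor than the omnigap guarantees?* (Q2)

### 1.1 Our results

We answer (Q1) exactly. We answer (Q2) negatively for subquadratic sample sizes, and up to a constant factor for all polynomial sample sizes.

Unless stated otherwise, features in the introduction are isotropic with norm at most $\sqrt d$, and $\|\mathbf w\|\le1$. A link has *aspect ratio* $\kappa$ if its slopes lie in $[\alpha,\kappa\alpha]$ for some $\alpha>0$. We write
$$K(\kappa):=\frac{(1+\kappa)^2}{4\kappa}.$$

**What the omnigap certifies.**

**Theorem 1** (Informal, see Theorems 4 and 5 and Proposition 1). *From $\widetilde O(d)\cdot\mathrm{poly}(\beta,\kappa,1/\varepsilon)$ samples, the Isotron returns a single SIM with error at most*

- *$K(\kappa)\cdot\mathrm{OPT}+\varepsilon$, against $\beta$-Lipschitz links of aspect ratio $\kappa$, and*
- *$\mathrm{OPT}+\beta\sqrt{\mathrm{OPT}}+\varepsilon$, against all $\beta$-Lipschitz links.*

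*Neither bound can be improved for predictors with zero omnigap.*

For example, if the slopes vary by a factor of $2$, the approximation ratio is $9/8$. The previous bound was $2$.

**Exact optimality.** Our main result is that the same two expressions bound every efficient learner with subquadratically many samples.

**Theorem 2** (Informal, see Theorem 6). *Under the planted CSP hypothesis (Assumption 1), no polynomial-time learner using $d^{2-\Omega(1)}$ samples achieves either of the following for all $\varepsilon>0$:*

- *error $K'\cdot\mathrm{OPT}+\varepsilon$ with $K'<K(\kappa)$;*
- *error $O(\mathrm{OPT})+\rho\beta\sqrt{\mathrm{OPT}}+\varepsilon$ with $\rho<1$.*

*This holds even for improper learners that know the link.*

An unconditional version holds for statistical query learners (Appendix B). We also treat the total squared loss $\mathbb E[(p(\mathbf x)-y)^2]$, for which [GGKS23] asked for tight lower bounds. In the same sample regime, we determine both of their leading constants to within a factor of $2$ (Theorem 7).

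**Larger sample sizes.**

**Theorem 3** (Informal, see Theorems 8 and 9). *Under sparse LPN (Assumption 2), for every $c$, polynomial-time learners using $d^c$ samples incur worst-case error $\Omega_c(\kappa\cdot\mathrm{OPT})$ and $\Omega_c(\beta\sqrt{\mathrm{OPT}})$. For features in the unit ball and $1$-Lipschitz links, no $\mathrm{poly}(d,1/\varepsilon)$-time learner achieves error $O(\mathrm{OPT}^{1/2+\gamma})+\varepsilon$ for any $\gamma>0$.*

We do not determine whether $K(\kappa)$ remains the exact threshold at $d^2$ or more samples.

### 1.2 Overview of approach

**From the omnigap to the error.** Let $q$ be a comparator SIM, and set $a=p-p^\star$ and $b=q-p^\star$. Up to scaling, the omnigap is $\mathbb E[m\,a(a-b)]$ for a weight function $m$ with values in $[1,\kappa]$. So zero omnigap is an orthogonality relation in a distorted inner product, and the worst-case effect of such a distortion is the Kantorovich constant $K(\kappa)$. We handle Lipschitz links by mixing them with a linear function in the optimal proportion.

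**Hiding the extremal example.** The bound is tight on a one-dimensional distribution with a heavy-tailed score. There the label is positively correlated with small scores and negatively correlated with large ones, and the two correlations cancel.

To hide this example in $\mathbb R^d$, we realize the score as a normalized sum of $k$ literals under a secret assignment. Planted clauses are believed to look random up to $d^{2-\Omega(1)}$ samples if their truth values are $3$-wise uniform. The key observation is that this condition barely restricts the sum: it can approximate any finitely supported law of mean $0$ and variance $1$. The third moment can be corrected on an event of negligible probability and negligible second moment.

**Beyond quadratic sample size.** Matching four moments rules out such heavy tails. For larger sample sizes we instead use a ReLU that is active with small probability $\pi$. Missing it costs squared error of order $\pi$. Its low-degree correlations can be cancelled by a perturbation of size $O(\pi)$, whose squared norm is only $O(\pi^2)$. The resulting distributions can be sampled from noisy XOR equations.

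### 1.3 Related work

**Agnostically learning SIMs.** The closest upper bounds are those of Gollakota, Gopalan, Klivans and Stavropoulos [GGKS23]. They obtain ratio $\kappa$ and error $O(\beta\sqrt{\mathrm{OPT}})$ by comparing matching losses with the squared loss, and their SIM learner is improper. They state these bounds for the total squared loss. Since matching losses are linear in the label, the bounds transfer to $\mathrm{err}$. The idea of adding a linear function to a Lipschitz link is theirs, and also appears in [HTY25].

Known links were treated in [FCG20]. Constant ratios for the total squared loss are available under distributional assumptions [ZWDD24, WZDD25]. Bateni et al. [BHHJT26] recently proved that an exact single-index omnipredictor always exists. Their comparison is in matching losses.

**Lower bounds.** Diakonikolas, Kane, Manurangsi and Ren [DKMR22] rule out constant ratios for activations such as the ReLU. Guo and Vijayaraghavan [GV25] do the same for correlational queries and biased Gaussian ReLUs. Section 5 builds on their observation that a small perturbation can mask a rarely active ReLU. Neither work identifies the optimal ratio or exponent.

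Encoding clauses as sparse feature vectors, to trade samples against time, is due to Daniely, Linial and Shalev-Shwartz [DLS13]. Hiding a moment-matched univariate law in a secret direction follows [DKS17]. The identity in Lemma 2 adapts the usual proof of Kantorovich's inequality [Kan48].

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 recalls the Isotron, and Section 2.3 states the hardness assumptions.

### 2.1 Notation

We write $\mathbb B(R)$ for the Euclidean ball of radius $R$. The squared loss is $\ell_{\mathsf{sq}}(p):=\mathbb E[(p(\mathbf x)-y)^2]$, so that $\mathrm{err}(p)=\ell_{\mathsf{sq}}(p)-\ell_{\mathsf{sq}}(p^\star)$. For the SIM $\mathbf x\mapsto\sigma(\mathbf w\cdot\mathbf x)$ we write $\mathrm{err}(\sigma,\mathbf w)$ and $\ell_{\mathsf{sq}}(\sigma,\mathbf w)$. The function $\phi$ clips a real number to $[-1,1]$.

As in [GGKS23], a *link* is a nondecreasing function $\sigma:\mathbb R\to\mathbb R$. It is $(\alpha,\beta)$-*bi-Lipschitz* if its difference quotients lie in $[\alpha,\beta]$. After linear extension, this covers the links of [HTY25], which map a bounded interval into $[0,1]$.

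**Model 1** (Misspecified SIM). The distribution $\mathcal D$ is supported on $\mathbb B(L)\times\{0,1\}$, and weights lie in $\mathcal W:=\mathbb B(R)$. Given $\beta>0$, let $\mathcal S$ be the set of $\beta$-Lipschitz links with values in $[0,1]$, and let $B:=\max(1,\beta LR)$.

**Model 2** (Isotropic SIM). This is Model 1 with $L=\sqrt d$, $R=1$ and $\mathbb E[\mathbf x\mathbf x^\top]=\mathbf I$. A link $\sigma$ and an accuracy $\varepsilon$ are fixed independently of $d$, and $\mathrm{OPT}:=\min_{\mathbf w\in\mathcal W}\mathrm{err}(\sigma,\mathbf w)$.

A *$c$-learner* for Model 2 is a randomized $\mathrm{poly}(d)$-time algorithm that draws $O(d^c)$ samples and returns a predictor evaluable in $\mathrm{poly}(d)$ time. It may depend arbitrarily on $\sigma$ and $\varepsilon$. It *achieves* a bound if it meets that bound with probability at least $2/3$ on every instance.

### 2.2 The Isotron

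**Algorithm 1:** $\mathsf{Isotron}(\mathcal D,T)$

1. Set $\mathbf w_0=\mathbf 0$ and $\eta=R/(L\sqrt T)$.
2. For $0\le t<T$:
   - choose $\sigma_t\in\arg\min_{\sigma\in\mathcal S}\ell_{\mathsf{sq}}(\sigma,\mathbf w_t)$, and let $p_t(\mathbf x)=\sigma_t(\mathbf w_t\cdot\mathbf x)$;
   - let $\mathbf g_t=\mathbb E[(p_t(\mathbf x)-y)\mathbf x]$, and let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\eta\mathbf g_t$ onto $\mathcal W$.
3. Return the $p_t$ of least squared loss.

The next lemma is the regret bound of [HTY25], which rests on Lemma 1 of [KKKS11]. We include a proof because our comparator links are real-valued. Similar perturbations are used in [BHHJT26].

**Lemma 1.** *If $\sigma$ is $(\alpha,\beta)$-bi-Lipschitz with $\alpha>0$ and $\mathbf w\in\mathcal W$, then $\frac1T\sum_{t<T}\mathsf{OG}(p_t;\sigma,\mathbf w)\le LR/\sqrt T$.*

*Proof.* Clipping to $[0,1]$ cannot increase the squared loss. Hence $\sigma_t$ is also optimal among real-valued $\beta$-Lipschitz links. For $0<\nu\le\alpha$, consider the function
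$$\tau\mapsto\sigma_t(\tau)+\nu\big(\tau-\sigma^{-1}(\sigma_t(\tau))\big).$$
Each of its difference quotients has the form $(1-\nu m)s+\nu m\cdot\frac1m$, with $s\in[0,\beta]$ and $m\in[1/\beta,1/\alpha]$. This is a convex combination of two numbers in $[0,\beta]$, so the function is a $\beta$-Lipschitz link. Differentiating its loss at $\nu=0$ gives
$$\mathbb E\big[(p_t-y)(\mathbf w_t\cdot\mathbf x-\sigma^{-1}(p_t))\big]\ge0.$$
Therefore, using $\|\mathbf g_t\|\le L$,
$$\mathsf{OG}(p_t;\sigma,\mathbf w)\le\mathbf g_t\cdot(\mathbf w_t-\mathbf w)\le\frac{\|\mathbf w_t-\mathbf w\|^2-\|\mathbf w_{t+1}-\mathbf w\|^2}{2\eta}+\frac{\eta L^2}2.$$
Averaging over $t$ proves the claim. ∎

### 2.3 Planted constraint satisfaction

Let $U$ be the uniform distribution on $\{\pm1\}^k$, and let $\chi_S(\mathbf z):=\prod_{i\in S}z_i$. A distribution $Q$ on $\{\pm1\}^k$ is *$3$-wise uniform* if $\mathbb E_Q[\chi_S]=0$ whenever $1\le|S|\le3$.

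For a secret $\mathbf s\in\{\pm1\}^d$, a clause from $\mathrm{Pl}(Q,\mathbf s)$ is generated as follows. Draw distinct indices $j_1,\dots,j_k\in[d]$ uniformly, draw $\mathbf z\sim Q$, and output the literals $(j_i,b_i)_{i\in[k]}$, where $b_i=z_is_{j_i}$. When $Q=U$, the clause does not depend on $\mathbf s$, and we call it *null*.

We say that $Q$ is *hard with $N(d)$ clauses* if every polynomial-time algorithm has advantage $o(1)$ in distinguishing $N(d)$ null clauses from $N(d)$ clauses of $\mathrm{Pl}(Q,\mathbf s)$, for one uniformly random $\mathbf s$.

**Assumption 1** (Planted CSP). For every $c<2$, every fixed $3$-wise uniform $Q$ of full support is hard with $d^c$ clauses.

This is the threshold that Feldman, Perkins and Vempala [FPV18] established for statistical algorithms. Sum-of-squares lower bounds for refutation hold up to the same density [KMOW17]. Full support acts as noise and excludes Gaussian elimination.

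**Assumption 2** (Sparse LPN). For every $c$ there is an even $r\ge4$ such that, for every fixed $\theta\in(0,1)$, the distribution $(1+\theta\chi_{[r]})\,U$ on $\{\pm1\}^r$ is hard with $d^c$ clauses.

Such a clause is equivalent to an $r$-sparse linear equation over $\mathbb F_2$ with noise rate $(1-\theta)/2$. The assumption goes back to [Fei02, Ale03].

## 3 From the Omnigap to the Bayes Predictor

We prove the population bounds in Section 3.1, show that they are sharp in Section 3.2, and pass to finite samples in Section 3.3.

### 3.1 Population guarantees

**Lemma 2.** *Let $\sigma$ be $(\alpha,\kappa\alpha)$-bi-Lipschitz with $\alpha>0$, and let $\psi:=(1+\kappa)\alpha\,\sigma^{-1}$. For all real $p,q,v$,*
$$(p-v)^2\le K(\kappa)(q-v)^2+(p-v)(\psi(p)-\psi(q)).\tag{2}$$
*Consequently, for every bounded predictor $p$ and every $\mathbf w$,*
$$\mathrm{err}(p)\le K(\kappa)\,\mathrm{err}(\sigma,\mathbf w)+(1+\kappa)\alpha\cdot\mathsf{OG}(p;\sigma,\mathbf w).$$

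*Proof.* Put $a=p-v$ and $b=q-v$. Then $\psi(p)-\psi(q)=\frac{1+\kappa}\kappa\,m(a-b)$ for some $m\in[1,\kappa]$. The right side of (2) minus the left side, multiplied by $\kappa$, equals
$$\tfrac{(1+\kappa)^2}4b^2+(1+\kappa)ma(a-b)-\kappa a^2=\Big(ma-\tfrac{1+\kappa}2b\Big)^2+(m-1)(\kappa-m)a^2\ \ge\ 0.$$
For the second claim, set $q=\sigma(\mathbf w\cdot\mathbf x)$ and $v=p^\star(\mathbf x)$ and take expectations. Replacing $y$ by $p^\star(\mathbf x)$ does not change (1). ∎

**Lemma 3.** *Let $\sigma$ be a $\beta$-Lipschitz link. Suppose that $\lambda\ge\beta\sqrt{\mathrm{Var}(\mathbf w\cdot\mathbf x)}$, and that $e>0$ satisfies $\mathrm{err}(\sigma,\mathbf w)\le e^2$. Then there is a link $\tilde\sigma$ that is $(\alpha,\kappa\alpha)$-bi-Lipschitz, with $\kappa=1+\lambda/e$ and $0<\kappa\alpha\le\beta$, such that*
$$K(\kappa)\,\mathrm{err}(\tilde\sigma,\mathbf w)\le e^2+\lambda e.$$

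*Proof.* Let $u=\frac1{1+\kappa}=\frac e{2e+\lambda}$, so that $K(\kappa)=\frac1{4u(1-u)}$. Define
$$\tilde\sigma(\tau):=(1-2u)\sigma(\tau)+u\beta\tau+c_0,$$
with $c_0$ chosen so that $(\tilde\sigma-\sigma)(\mathbf w\cdot\mathbf x)$ has mean zero. The slopes of $\tilde\sigma$ lie in $[u\beta,(1-u)\beta]$, as required.

The difference $\tilde\sigma-\sigma$ is $u\beta$-Lipschitz, so its standard deviation at $\mathbf w\cdot\mathbf x$ is at most $u\lambda$. The triangle inequality gives $\sqrt{\mathrm{err}(\tilde\sigma,\mathbf w)}\le e+u\lambda=2e(1-u)$. Hence $K(\kappa)\,\mathrm{err}(\tilde\sigma,\mathbf w)\le e^2(1-u)/u=e^2+\lambda e$. ∎

**Theorem 4.** *In Model 1, let $\hat p$ be the output of Algorithm 1, and let $\mathbf w\in\mathcal W$.*

1. *If $\sigma$ is $(\alpha,\kappa\alpha)$-bi-Lipschitz with $0<\kappa\alpha\le\beta$, then*
$$\mathrm{err}(\hat p)\le K(\kappa)\,\mathrm{err}(\sigma,\mathbf w)+2B/\sqrt T.$$
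2. *If $\sigma$ is a $\beta$-Lipschitz link and $\lambda\ge\beta\sqrt{\mathrm{Var}(\mathbf w\cdot\mathbf x)}$, then*
$$\mathrm{err}(\hat p)\le\mathrm{err}(\sigma,\mathbf w)+\lambda\sqrt{\mathrm{err}(\sigma,\mathbf w)}+2B/\sqrt T.$$

*Proof.* The iterate of least squared loss also has least error. For Part 1, average Lemma 2 over the iterates and apply Lemma 1, using $(1+\kappa)\alpha\le2\beta$. For Part 2, apply Part 1 to the link of Lemma 3, and let $e$ decrease to $\sqrt{\mathrm{err}(\sigma,\mathbf w)}$. ∎

### 3.2 An extremal example

The following class of one-dimensional distributions will also drive our hardness results.

**Definition 1** (Seed). A *seed* is the law of a pair $(\tau,y)$, where $y$ is uniform on $\{0,1\}$ and $\tau=(2y-1)V$. Here $V$ is independent of $y$, takes finitely many rational values, and has mean $0$ and variance $1$.

On a seed, viewed as a distribution with the single feature $\tau$, we have $\mathbb E[\frac12-y]=\mathbb E[(\frac12-y)\tau]=0$. So the constant predictor $\frac12$ has zero omnigap against every comparator, and Algorithm 1 never moves from it.

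**Proposition 1.** *Let $u\in(0,\frac12)$, let $M\ge2$ be an integer, and let $h=\frac1{4M}$. There is a seed with $\mathrm{err}(\frac12)=h^2u(1-u)$ on which:*

1. *a link $\sigma$ of aspect ratio $\frac{1-u}u$ has $\sqrt{\mathrm{err}(\sigma,1)}\le h\big(2u(1-u)+\frac1M\big)$;*
2. *a link $\sigma'$ with Lipschitz constant $\beta=h(1-2u)$ has $\sqrt{\mathrm{err}(\sigma',1)}\le h\big(u+\frac1M\big)$.*

*Proof.* Let $\tau$ be symmetric, with $\Pr[|\tau|=1]=u$, $\Pr[|\tau|=M]=(1-u)/M^2$, and $\tau=0$ otherwise. Then $\mathbb E[\tau^2]=1$. Put
$$f(\tau):=\tau\cdot\mathbb 1[|\tau|=1],\qquad Y:=f(\tau)-u\tau,\qquad p^\star:=\tfrac12+hY\in[0,1].$$
Since $\mathbb E[f^2]=\mathbb E[f\tau]=u$, we have $\mathbb E[Y\tau]=0$ and $\mathbb E[Y^2]=u(1-u)$.

Because $Y$ is odd in $\tau$, the label is uniform, and the law of $\tau$ given $y=0$ is the reflection of its law given $y=1$. The latter law has density $1+2hY$ with respect to the marginal. It therefore has mean $0$ and second moment $1$, so this is a seed.

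Now take
$$\sigma(\tau):=\tfrac12+h(1-2u)\big(u\tau+(1-2u)\phi(\tau)\big),\qquad\sigma'(\tau):=\tfrac12+h(1-2u)\phi(\tau).$$
These links have the stated slopes. If $\phi$ were replaced by $f$, then checking $|\tau|=1$ and $|\tau|\ne1$ separately would give
$$|\sigma-p^\star|=2hu(1-u)|\tau|,\qquad|\sigma'-p^\star|=hu|\tau|.$$
Finally, $\mathbb E[(\phi-f)^2]\le M^{-2}$, so both claims follow from the triangle inequality. ∎

Let $M\to\infty$ with $u=1/(1+\kappa)$. The identities
$$K(\kappa)\big(2u(1-u)\big)^2=u(1-u)=u^2+(1-2u)u\tag{3}$$
show that Part 1 of Theorem 4 is sharp for every $\kappa>1$. They also show that Part 2 is sharp at every ratio of $\sqrt{\mathrm{err}(\sigma,\mathbf w)}$ to $\lambda$.

### 3.3 Finite samples

In Model 2 we have $B=O(\sqrt d)$, so we need a sample size nearly linear in $B^2$. We obtain it by applying (2) before passing from the sample to the population.

**Theorem 5.** *In Model 1, let $\varepsilon,\delta\in(0,\frac12)$. Run Algorithm 1 with $T=\lceil16B^2/\varepsilon^2\rceil$ on the empirical distribution of*
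$$n\ge C\,\frac{\kappa^2B^2}{\varepsilon^2}\log^3\frac{\kappa B}{\varepsilon\delta}$$
*samples, where $C$ is a sufficiently large constant. For each fixed comparator, with probability at least $1-\delta$:*

1. *Part 1 of Theorem 4 holds with additive term $\varepsilon$;*
2. *if the bound on $n$ holds with $\kappa=(1+\lambda)^2/\varepsilon$, then Part 2 holds with additive term $2\varepsilon$.*

*The running time is $O((nd+n\log^2n)T)$.*

*Proof.* For Part 1, write $q=\sigma(\mathbf w\cdot\mathbf x)$. We may assume $\mathrm{err}(q)\le1$, since otherwise the claim is trivial. Define
$$F_p:=(p-p^\star)^2-(y-p^\star)(\psi(p)-\psi(p^\star)),$$
$$H:=K(\kappa)(q-p^\star)^2+(y-p^\star)(\psi(p^\star)-\psi(q)).$$
Then $\mathbb E[F_p]=\mathrm{err}(p)$ and $\mathbb E[H]=K(\kappa)\,\mathrm{err}(q)$. Inequality (2) rearranges to
$$F_p\le H+(p-y)(\psi(p)-\psi(q)).$$
Let $\widehat{\mathbb E}$ denote the empirical mean. By Lemma 1, applied to the empirical distribution, some iterate satisfies
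$$\widehat{\mathbb E}[F_{p_t}]\le\widehat{\mathbb E}[H]+\varepsilon/2.\tag{4}$$

Both $F_p$ and $(p-y)^2$ are $4\kappa$-Lipschitz in the value $p(\mathbf x)\in[0,1]$, and are bounded by $4\kappa$. By Lemma 7 (Appendix A), except with probability $\delta/2$, their empirical means are accurate to $\varepsilon/8$ for all SIMs in $\mathcal S\times\mathcal W$.

Next, $q-p^\star$ ranges over an interval of length at most $2B+1$ and has second moment at most $1$. So $|q-p^\star|\le4B$. Using $K(\kappa)\le\kappa$, we get $|H|\le6\kappa B|q-p^\star|$. Thus $\mathbb E[H^2]\le36\kappa^2B^2$ and $|H|\le24\kappa B^2$. By Bernstein's inequality, $\widehat{\mathbb E}[H]\le\mathbb E[H]+\varepsilon/8$ except with probability $\delta/2$.

Now (4) gives $\mathrm{err}(p_t)\le K(\kappa)\,\mathrm{err}(q)+3\varepsilon/4$. Selecting the iterate by empirical squared loss costs at most another $\varepsilon/4$.

For Part 2, apply Part 1 to the link of Lemma 3 with $e=\max\big(\sqrt{\mathrm{err}(\sigma,\mathbf w)},\frac\varepsilon{1+\lambda}\big)$. Its aspect ratio is at most $(1+\lambda)^2/\varepsilon$. If the second term attains the maximum, then $e^2+\lambda e\le\varepsilon$.

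Finally, each $\sigma_t$ is a Lipschitz isotonic regression on $n$ points, which can be computed exactly in $O(n\log^2n)$ time [HTY25, Proposition 1]. ∎

In Model 2 we may take $\lambda=\beta$. Thus, for every $c>1$, the Isotron is a $c$-learner achieving both bounds of Theorem 1.

## 4 Exact Optimality with Subquadratically Many Samples

Section 4.1 turns planted clauses into labeled examples. Section 4.2 shows that every seed can be hidden in this way, and Section 4.3 derives the lower bounds.

### 4.1 Learning from clauses

Let $Q_0,Q_1$ be exchangeable distributions on $\{\pm1\}^k$. To sample from $\mathcal D(Q_0,Q_1,\mathbf s)$, draw a uniform label $y$, draw a clause from $\mathrm{Pl}(Q_y,\mathbf s)$, and set
$$\mathbf x:=\sqrt{d/k}\,\sum_{i\in[k]}b_i\mathbf e_{j_i}.$$
Then $\|\mathbf x\|=\sqrt d$. If $Q_0$ and $Q_1$ are pairwise uniform, as they always will be, then $\mathbb E[\mathbf x\mathbf x^\top]=\mathbf I$. For the unit vector $\mathbf w_{\mathbf s}:=\mathbf s/\sqrt d$, we have
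$$\mathbf w_{\mathbf s}\cdot\mathbf x=\tau(\mathbf z):=\frac1{\sqrt k}\sum_{i\in[k]}z_i,\qquad p^\star(\mathbf x)=\frac{Q_1(\mathbf z)}{Q_0(\mathbf z)+Q_1(\mathbf z)}.\tag{5}$$
By exchangeability, the last expression depends only on $\tau(\mathbf z)$. Under $\mathcal D(U,U,\mathbf s)$, the label is independent of $\mathbf x$.

**Lemma 4.** *Suppose that for every $\mathbf s$, a polynomial-time learner given $n$ samples of $\mathcal D(Q_0,Q_1,\mathbf s)$ returns $p$ with $\mathrm{err}(p)\le\mathrm{err}(\frac12)-\Delta$ with probability at least $2/3$. Then $n+O(\Delta^{-2})$ samples suffice to distinguish this distribution from $\mathcal D(U,U,\mathbf s)$ with advantage $1/2$, in time $\mathrm{poly}(d,1/\Delta)$.*

*Proof.* Run the learner within its time bound, and clip its output to $[0,1]$. In the planted case, $\ell_{\mathsf{sq}}(p)\le\frac14-\Delta$ with probability at least $2/3$. In the null case, every predictor has $\ell_{\mathsf{sq}}(p)\ge\frac14$. By Hoeffding's inequality, $O(\Delta^{-2})$ fresh samples estimate the loss to within $\Delta/3$ with probability $0.99$. ∎

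### 4.2 Lifting a seed

**Lemma 5.** *Let $V$ take finitely many rational values, with mean $0$ and variance $1$, and let $\xi\in(0,1)$. For some $k$ there is an exchangeable, $3$-wise uniform $Q$ of full support on $\{\pm1\}^k$ under which $\tau(\mathbf z)$ has law $(1-\xi)\,\mathrm{law}(V)+\xi\nu$, where $\nu$ has second moment $1$.*

*Proof.* For $M\ge1$, let $V_M$ equal $M$ with probability $\frac1{1+M^2}$, and $-\frac1M$ otherwise. Its first three moments are $0$, $1$ and $M-\frac1M$. Hence, for a large integer $M$, some mixture $V'$ of $V_M$ and $-V_M$ has mean $0$, variance $1$ and third moment $-2(1-\xi)\mathbb E[V^3]/\xi$.

Choose $\sqrt k$ to be a large multiple of twice the common denominator of the values of $V$ and $V'$. For each such value $v$, the number $\sqrt k\,v$ is an even integer in $[-k,k]$. As $k$ is even, the slice $\{\mathbf z:\tau(\mathbf z)=v\}$ is nonempty. Let $Q_V$ draw $v$ from the law of $V$ and then a uniform point of this slice, and define $Q_{V'}$ likewise. Set
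$$Q:=(1-\xi)Q_V+\tfrac\xi2Q_{V'}+\tfrac\xi2U.$$
This distribution is exchangeable and has full support. Under it, $\tau$ has first three moments $0,1,0$, as it does under $U$.

Let $1\le j\le3$. On the cube, the average of $\chi_S$ over all $|S|=j$ is a polynomial of degree $j$ in $\tau$. Its expectation under $Q$ therefore equals its expectation under $U$, which is $0$. By exchangeability, each $\mathbb E_Q[\chi_S]$ with $|S|=j$ vanishes. ∎

**Proposition 2.** *Fix a seed, a Lipschitz link $\sigma$, and $\zeta>0$. For all large $d$ there are instances $\{\mathcal D_{\mathbf s}\}_{\mathbf s\in\{\pm1\}^d}$ of Model 2 with the following properties.*

1. *The quantities $\ell_{\mathsf{sq}}(\sigma,\mathbf w_{\mathbf s})$, $\mathrm{err}(\sigma,\mathbf w_{\mathbf s})$ and $\mathrm{err}(\frac12)$ are within $\zeta$ of $\ell_{\mathsf{sq}}(\sigma,1)$, $\mathrm{err}(\sigma,1)$ and $\mathrm{err}(\frac12)$ on the seed.*
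2. *Under Assumption 1, for any constants $c<2$ and $\Delta>0$, no $c$-learner achieves error $\mathrm{err}(\frac12)-\Delta$ on these instances.*

*Proof.* Apply Lemma 5 to the variable $V$ of the seed. Let $Q^-$ be the law of $-\mathbf z$ for $\mathbf z\sim Q$, and let $\mathcal D_{\mathbf s}:=\mathcal D(Q^-,Q,\mathbf s)$.

The pair $(\mathbf w_{\mathbf s}\cdot\mathbf x,y)$ follows the seed with probability $1-\xi$. Otherwise it follows a law in which the score has second moment $1$. Since $\sigma$ is Lipschitz, its squared loss differs from that on the seed by $O_\sigma(\xi)$.

By (5), the Bayes loss is the minimum of $\mathbb E[(g(\tau)-y)^2]$ over functions $g:\mathbb R\to[0,1]$. Each such expectation changes by at most $\xi$, so the minimum does too. The constant $\frac12$ always has loss $\frac14$. Taking $\xi$ small proves Part 1.

For Part 2, given a clause, draw a uniform $y$ and negate all signs if $y=0$. This turns $\mathrm{Pl}(Q,\mathbf s)$ into $\mathcal D_{\mathbf s}$, and null clauses into $\mathcal D(U,U,\mathbf s)$. The distribution $Q$ does not depend on $d$. By Lemma 4, the learner would contradict Assumption 1. ∎

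### 4.3 The lower bounds

**Theorem 6.** *Suppose Assumption 1 holds, and let $c<2$. In Model 2:*

1. *For every $\kappa>1$ and $0\le K'<K(\kappa)$, there are a link of aspect ratio $\kappa$ and an $\varepsilon>0$ for which no $c$-learner achieves error $K'\cdot\mathrm{OPT}+\varepsilon$.*
2. *For every $C\ge0$ and $0\le\rho<1$, there are $\beta>0$, a $\beta$-Lipschitz link and an $\varepsilon>0$ for which no $c$-learner achieves error $C\cdot\mathrm{OPT}+\rho\beta\sqrt{\mathrm{OPT}}+\varepsilon$.*

*Proof.* We use the seed of Proposition 1. For Part 1, take $u=1/(1+\kappa)$. By (3), for large $M$,
$$K'\,\mathrm{err}(\sigma,1)<\mathrm{err}(\tfrac12).$$
For Part 2, take $u$ so small that $Cu^2+\rho(1-2u)u<u(1-u)$. Then, for large $M$,
$$C\,\mathrm{err}(\sigma',1)+\rho\beta\sqrt{\mathrm{err}(\sigma',1)}<\mathrm{err}(\tfrac12).$$

In either case, let $3\varepsilon$ be the slack in the inequality. For small enough $\zeta$, Proposition 2 gives instances on which the slack at $\mathbf w_{\mathbf s}$ is at least $2\varepsilon$. Since $\mathrm{OPT}$ is at most the error at $\mathbf w_{\mathbf s}$, the proposed learner would achieve $\mathrm{err}(\frac12)-\varepsilon$. This contradicts Part 2 of Proposition 2. ∎

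We next consider the total squared loss. Let $\mathrm{OPT}_{\mathsf{sq}}:=\min_{\mathbf w\in\mathcal W}\ell_{\mathsf{sq}}(\sigma,\mathbf w)$. Adding the Bayes loss to both sides of Theorem 5 shows that the Isotron achieves squared loss $K(\kappa)\,\mathrm{OPT}_{\mathsf{sq}}+\varepsilon$ and $\mathrm{OPT}_{\mathsf{sq}}+\beta\sqrt{\mathrm{OPT}_{\mathsf{sq}}}+\varepsilon$. Here $K(\kappa)=\kappa/4+O(1)$.

**Theorem 7.** *Suppose Assumption 1 holds, and let $c<2$. For suitable links and $\varepsilon>0$, no $c$-learner for Model 2 achieves:*

1. *squared loss $\frac\kappa8\mathrm{OPT}_{\mathsf{sq}}+\varepsilon$, for any given aspect ratio $\kappa>1$;*
2. *squared loss $C\cdot\mathrm{OPT}_{\mathsf{sq}}+\rho\beta\sqrt{\mathrm{OPT}_{\mathsf{sq}}}+\varepsilon$, for any given $C\ge0$ and $0\le\rho<\frac12$.*

*Proof.* Use the seed with $V=-V_M$ for a rational $M\ge1$, where $V_M$ is defined in the proof of Lemma 5. The link
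$$\sigma(\tau):=\tfrac12+\tfrac12\phi(M\tau)+\tfrac1{2\kappa}\big(M\tau-\phi(M\tau)\big)$$
has slopes $M/2$ and $M/(2\kappa)$. It predicts $y$ exactly when $V=1/M$, so
$$\ell_{\mathsf{sq}}(\sigma,1)=\frac1{1+M^2}\Big(1+\frac{M^2-1}{2\kappa}\Big)^2.$$
For $M$ close to $\sqrt{2\kappa}$ this is less than $2/\kappa$. Hence $\frac\kappa8\ell_{\mathsf{sq}}(\sigma,1)<\frac14=\ell_{\mathsf{sq}}(\frac12)$.

For Part 2, drop the last term of $\sigma$. Then $\beta=M/2$ and the loss is below $M^{-2}$. The proposed bound, without $\varepsilon$, is at most $CM^{-2}+\rho/2$, which is less than $\frac14$ for large $M$. Both parts now follow from Proposition 2, as in Theorem 6. ∎

Rescaling the last example to labels $\frac12\pm\frac1M$ makes its link $1$-Lipschitz. Then $\mathrm{OPT}_{\mathsf{sq}}\le4M^{-4}$, while the loss $M^{-2}$ of the constant predictor cannot be improved by any constant. So in this sample regime, the square root in [GGKS23] is necessary in their own model.

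## 5 Lower Bounds for All Polynomial Sample Sizes

Section 5.1 shows how to sample a broad class of planted distributions from noisy XOR clauses. Sections 5.2 and 5.3 apply this to isotropic and bounded features.

### 5.1 Sampling from noisy XOR

**Lemma 6.** *Fix an even $r\ge4$ and $\theta\in(0,1)$, and let $k=O(\log d)$. Suppose that*
$$Q=\Big(1+\sum_{S\subseteq[k],\ |S|\ge r^2}a_S\chi_S\Big)U,\qquad\text{where}\quad\sum_S|a_S|\le\theta^k.\tag{6}$$
*There is a procedure that reads an expected $O(kd)$ clauses of arity $r$ on $d+1$ variables, runs in expected polynomial time, and outputs a clause of arity $k$ on $d$ variables, as follows. Null inputs give a null output. Inputs from $\mathrm{Pl}((1+\theta\chi_{[r]})U,\mathbf s')$ give an output from $\mathrm{Pl}(Q,\mathbf s)$, where $s_j=s'_js'_{d+1}$.*

*Proof.* Since $r$ is even, negating $\mathbf s'$ does not change the input law. So assume $s'_{d+1}=1$.

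Keeping the clauses that avoid variable $d+1$ gives XOR clauses of arity $r$ and bias $\theta$ on $[d]$. Keeping those whose last literal is $(d+1,+1)$, and deleting that literal, gives XOR clauses of arity $r-1$ and bias $\theta$. Each kind costs $O(d)$ inputs in expectation.

Every set $S$ with $|S|\ge r^2$ can be partitioned into sets $S_1,\dots,S_m$ of sizes $r-1$ and $r$, where $m=m(S)\le k$. Choose $S$ with probability $|a_S|\theta^{-m(S)}$. By (6), these probabilities sum to at most $1$. With the remaining probability, output a null clause.

Given $S$, fill the positions of each $S_i$ with an independent XOR clause, and fill the other positions with uniform literals. Repeat with the same $S$ until all variables are distinct. This takes $O(1)$ trials in expectation, and it does not affect $\mathbf z$, which is independent of the indices.

Finally, draw signs $\omega_1,\dots,\omega_m$ uniformly subject to $\prod_i\omega_i=\mathrm{sign}(a_S)$, and multiply the first sign in $S_i$ by $\omega_i$. The density of $\mathbf z$ with respect to $U$ is now
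$$\mathbb E_\omega\prod_{i\in[m]}\big(1+\theta\omega_i\chi_{S_i}\big)=1+\mathrm{sign}(a_S)\,\theta^m\chi_S.$$
Averaging over $S$ gives $Q$. On null inputs, all signs remain uniform. ∎

Below, we stop this procedure if it exhausts its supply of clauses. The supply will exceed the expected demand by an unbounded factor, so this happens with probability $o(1)$.

### 5.2 Isotropic features

**Theorem 8.** *Suppose Assumption 2 holds. For every $c\ge1$ there is $\rho>0$ such that, in Model 2:*

1. *For every $\kappa>1$, there are a link of aspect ratio $\kappa$ and an $\varepsilon>0$ for which no $c$-learner achieves error $\rho\kappa\cdot\mathrm{OPT}+\varepsilon$.*
2. *For every $C\ge0$, there are $\beta>0$, a $\beta$-Lipschitz link and an $\varepsilon>0$ for which no $c$-learner achieves error $C\cdot\mathrm{OPT}+\rho\beta\sqrt{\mathrm{OPT}}+\varepsilon$.*

*Proof.* Take $r$ from Assumption 2 for the exponent $c+2$. Set $k=r^2+1$ and $\rho=2^{-k}/(8k^2)$.

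Let $A$ be the average of the $k+1$ characters $\chi_S$ with $|S|\ge k-1$. These characters all equal $1$ only at $\mathbf z=\mathbf 1$. Thus $A(\mathbf 1)=1$, and $A\le1-\frac2{k+1}$ elsewhere. For a parameter $\pi\in(0,1)$, define
$$Q_y:=\Big(1-(1-\pi)A+(2y-1)\frac\pi2\chi_{[k]}\Big)U.$$
The absolute values of the nonconstant coefficients sum to at most $1-\pi/2$. So both $Q_y$ are distributions, and they satisfy (6) for a constant $\theta$ close enough to $1$. By Lemmas 4 and 6, no $c$-learner improves on $\mathrm{err}(\frac12)$ by a constant on $\mathcal D(Q_0,Q_1,\mathbf s)$.

By (5),
$$p^\star-\frac12=\frac{\pi\chi_{[k]}}{4\,(1-(1-\pi)A)}.$$
This equals $\frac14$ at $\mathbf z=\mathbf 1$, an event of probability $2^{-k}\pi$. Elsewhere its absolute value is at most $\pi(k+1)/8\le k\pi/4$. In particular,
$$\mathrm{err}(\tfrac12)\ge2^{-k}\pi/16.$$

Let $\beta=\sqrt k/8$ and $\tau_0=(k-2)/\sqrt k$. The link $\frac12+\beta\max(\tau-\tau_0,0)$ equals $\frac34$ at $\mathbf z=\mathbf 1$ and $\frac12$ elsewhere. It is therefore within $k\pi/4$ of $p^\star$ everywhere. For this link and small $\pi$,
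$$C\cdot\mathrm{OPT}+\rho\beta\sqrt{\mathrm{OPT}}\le Ck^2\pi^2+2^{-k}\pi/256\le2^{-k}\pi/32.$$
Taking $\varepsilon=2^{-k}\pi/64$ proves Part 2.

For Part 1, set $\pi=1/\kappa$ and give the link slope $\beta/\kappa$ to the left of $\tau_0$. This changes its predictions by at most $2\sqrt k\,\beta/\kappa=k\pi/4$. Hence $\mathrm{OPT}\le k^2\pi^2/4$, and $\rho\kappa\cdot\mathrm{OPT}\le2^{-k}\pi/32$. The same choice of $\varepsilon$ completes the proof. ∎

### 5.3 Features in the unit ball

For $L=R=\beta=1$, the basic setting of [HTY25], Theorem 5 gives error $\mathrm{OPT}+\sqrt{\mathrm{OPT}}+\varepsilon$ in polynomial time. Here $\mathrm{OPT}$ is the least error over $\mathcal S\times\mathcal W$. We show that the exponent is optimal.

**Theorem 9.** *Suppose Assumption 2 holds, and let $C>0$ and $\gamma\in(0,1)$. In Model 1 with $L=R=\beta=1$, no $\mathrm{poly}(d,1/\varepsilon)$-time learner achieves error $C\cdot\mathrm{OPT}^{1/2+\gamma}+\varepsilon$.*

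*Proof.* Suppose such a learner exists. Set
$$k=\lceil\gamma^{-1}\log_2d\rceil,\qquad h=\frac2{\sqrt{kd}},\qquad\varepsilon=\frac{2^{-k}}{d^2},\qquad\Delta=\frac{2^{-k}}{kd}.$$
The learner's sample size and $\Delta^{-2}$ are both $O(d^c)$ for some $c$. Take $r$ from Assumption 2 for the exponent $c+2$, and fix $\theta\in[2^{-\gamma/4},1)$. Define
$$G:=2^{-k}\sum_{|S|\ge r^2}\chi_S=\mathbb 1[\mathbf z=\mathbf 1]-2^{-k}\sum_{|S|<r^2}\chi_S,\qquad Q_y:=\big(1+2(2y-1)hG\big)U.$$
The absolute values of the nonconstant coefficients of $Q_y$ sum to at most $2h$, while $\theta^k\ge\frac12d^{-1/4}$. So (6) holds for large $d$.

Consider $\mathcal D(Q_0,Q_1,\mathbf s)$ with its features divided by $\sqrt d$. The score of $\mathbf w_{\mathbf s}$ becomes $\sum_iz_i/\sqrt{kd}$, and $p^\star=\frac12+hG$. By Parseval's identity, for large $d$,
$$\mathrm{err}(\tfrac12)\ge h^22^{-k-1}=2\Delta.$$

The link $\tau\mapsto\min\big(1,\frac12+\max(\tau-\frac{k-2}{\sqrt{kd}},0)\big)$ belongs to $\mathcal S$, and it predicts $\frac12+h\mathbb 1[\mathbf z=\mathbf 1]$. For large $d$, it differs from $p^\star$ by at most $h2^{-k}k^{r^2}\le2^{-k}$ everywhere. Thus $\mathrm{OPT}\le4^{-k}$, and
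$$C\cdot\mathrm{OPT}^{1/2+\gamma}+\varepsilon\le(C+1)\,2^{-k}d^{-2}\le\Delta.$$
The learner therefore achieves $\mathrm{err}(\frac12)-\Delta$. Lemmas 4 and 6 now contradict Assumption 2. ∎

Both proofs in this section bound the comparator's error pointwise. So Theorems 8 and 9 remain true when $\sqrt{\mathrm{OPT}}$ is replaced by the uniform distance from $p^\star$ to the nearest comparator.

## References

- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- [BHHJT26] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS 2022.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
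- [DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS 2013.
- [FCG20] S. Frei, Y. Cao, Q. Gu. Agnostic learning of a single neuron with gradient descent. NeurIPS 2020.
- [Fei02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- [FPV18] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput., 2018.
- [GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023. arXiv:2306.10615.
- [GHKRW23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
- [GKRSW22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
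- [GV25] A. Guo, A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. COLT 2025. arXiv:2411.14349.
- [HTY25] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. STOC 2025. arXiv:2411.13083.
- [Kan48] L. Kantorovich. Functional analysis and applied mathematics. Uspekhi Mat. Nauk, 1948.
- [KKKS11] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS 2011.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- [KS09] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
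- [Zha02] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
- [ZWDD24] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning single-index models via alignment sharpness. ICML 2024.

## A Uniform Convergence

The following bound is standard; compare [KKKS11] and [HTY25, Section 4.1].

**Lemma 7.** *In Model 1, let $\Phi(v,\mathbf x,y)$ be $\Lambda$-Lipschitz in $v\in[0,1]$, with $|\Phi|\le\Lambda$. With probability $1-\delta$ over $n\ge2$ samples, all SIMs $p$ in $\mathcal S\times\mathcal W$ satisfy*
$$\big|(\widehat{\mathbb E}-\mathbb E)[\Phi(p(\mathbf x),\mathbf x,y)]\big|=O\bigg(\Lambda\cdot\frac{B\log^{3/2}n+\sqrt{\log(2/\delta)}}{\sqrt n}\bigg).$$

*Proof.* Let $\Delta\in(0,1]$. By [Zha02, Corollary 3], the linear scores have an empirical $\ell_2$ cover at scale $\Delta/(2\beta)$ of log-size $O(B^2\Delta^{-2}\log n)$. Discretizing their graphs gives the links in $\mathcal S$ a uniform cover on $[-LR,LR]$ at scale $\Delta/2$, of log-size $O(B/\Delta)$.

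Composing the two gives an empirical $\ell_2$ cover of the SIMs at scale $\Delta$, of log-size $O(B^2\Delta^{-2}\log n)$. Dudley's integral over $[1/n,1]$ then bounds their Rademacher complexity by $O(B\log^{3/2}(n)/\sqrt n)$. The claim follows from symmetrization, the contraction inequality and McDiarmid's inequality. ∎

## B Statistical Query Learners

A statistical query learner accesses $\mathcal D$ only by asking for expectations of $[-1,1]$-valued functions, which are answered up to an additive tolerance. We follow the argument of [FPV18].

**Proposition 3.** *For every $\gamma\in(0,2)$, Theorems 6 and 7 hold unconditionally for learners making $\mathrm{poly}(d)$ statistical queries of tolerance $d^{-2+\gamma}$.*

*Proof.* It suffices to prove Part 2 of Proposition 2 for these learners. After averaging over the label, a query becomes a $[-1,1]$-valued function $\Phi$ of a clause. Its planted expectation minus its null expectation is
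$$P(\mathbf s)=\sum_{|S|\ge4}\mathbb E_Q[\chi_S]\cdot\mathbb E_{\mathrm{null}}\Big[\Phi\prod_{i\in S}b_is_{j_i}\Big].$$
The term for $S$ is a multilinear polynomial in $\mathbf s$ with $\binom d{|S|}$ coefficients, each of absolute value at most $\binom d{|S|}^{-1}$. Hence $\|P\|_2=O_k(d^{-2})$ for uniform $\mathbf s$.

A polynomial of degree at most $k$ on the cube exceeds $u$ times its $L_2$ norm in absolute value with probability at most $\exp(-\Omega_k(u^{2/k}))$, for large $u$ [OD14, Theorem 9.23]. So $|P(\mathbf s)|\le d^{-2+\gamma}$, except with probability $\exp(-d^{\Omega(1)})$.

Answer every query by its null expectation, and count the squared loss of the clipped output as one more query. These queries do not depend on $\mathbf s$. By a union bound, with probability $1-o(1)$ all the answers are valid for $\mathcal D_{\mathbf s}$. In that case, the output has squared loss at least $\frac14-o(1)$. ∎
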